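# LIFTING BY PRODUCTS OF VARIABLES: AN EXPONENTIAL LOWER BOUND FOR MIXED 0-1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Lift-and-project methods multiply the constraints of a mixed 0-1 program by variables and treat the products as new variables. We study what can be proved when these variables are kept and the lifting is repeated with no limit on the degree. We also allow squares, disjunctive cuts, branching and unrestricted reuse of derived inequalities. We construct explicit mixed 0-1 linear programs with $n$ variables, $O(n)$ constraints and coefficients in $\{0,\pm1,\pm2\}$, for which every such proof of exact optimality needs $2^{\Omega(n^{1/14})}$ inequalities or that many product variables. For a related infeasible system, the same bound holds for proofs of infeasibility in which no continuous variable is raised to a power above $cn^{1/14}$, where $c>0$ is a constant. The argument relies on the continuous variables and gives no bound for pure 0-1 programs.

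**Key Words:** Lift-and-project, mixed 0-1 programming, branch and cut, semialgebraic proofs, lower bounds.

## 1 Introduction

The procedures of Sherali and Adams [SA90], Lovász and Schrijver [LS91], and Balas, Ceria and Cornuéjols [BCC93] have a common first step. The constraints are multiplied by 0-1 variables and their complements, $x_j^2$ is replaced by $x_j$, and the remaining products become new variables. As pointed out in [BCC93], one can then either return to the original space or stay in the larger one. Returning gives a cutting plane algorithm. Staying allows one to cut, branch and multiply again in the larger space, adding only those products that turn out to be useful.

Much is known about the limits of the first option. Exponential lower bounds were proved by Pudlák [P97] for Chvátal-Gomory cuts, by Dash [D05, D10] for lift-and-project and split cuts, and by Gläser and Pfetsch [GP24] for branching on general disjunctions. Sheshadri [Sh26] recently proved one for semidefinite Lovász-Schrijver cuts with unrestricted reuse. Hirsch and Sluch [HS26], who also report a degree two result of Itsykson, obtained one for reasoning with disjunctions of linear inequalities in unbounded integer variables.

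The second option is stronger. Grigoriev, Hirsch and Pasechnik [GHP02] formalized it and showed that inequalities of degree four give short proofs for the clique-coloring instances behind several of these bounds. Lower bounds in higher degree are known when all inequalities are combined in a single step [G01, GHP02], and when the proof is a tree of low degree inequalities [BPS07, GoP18]. We know of no earlier superpolynomial bound when derived inequalities of degree three or more may be reused and multiplied again.

In this paper we prove an exponential bound of this kind for mixed 0-1 linear programs. A proof may use polynomial inequalities of any degree, with arbitrary real coefficients. It may add and multiply them, branch on the sign of any polynomial, and use any true fact about the 0-1 variables. Propositional reasoning is free. We show that, for an explicit family of programs, a proof of exact optimality must still contain exponentially many inequalities or exponentially many products of variables.

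Our programs have many points of positive objective value that violate just one constraint. We sample a family of such points and evaluate a polynomial by taking medians over the family. With high probability this evaluation respects sums and products closely enough to satisfy every step of a short proof, while it contradicts the conclusion.

Several ingredients come from elsewhere. Defeating a proof by a locally consistent evaluation is a standard plan in proof complexity [KPW95], and freedom in the values of non-Boolean variables is exploited, in a different way, in [HS26]. Our main estimate adapts the dimension argument of Smolensky [Sm87]. The removal of long products by a random substitution is also standard (see [Be09]).

The rest of the paper has four parts. Section 2.1 defines derivations and states the results, and Sections 2.2 and 2.3 explain which methods they cover. Section 3 constructs the programs and reduces the problem to products of few variables. Section 4 proves the bound in that case. Section 5 discusses its limits.

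## 2 Lifted Derivations

Consider a program

$$\max\{z : f_k\ge 0,\ k=1,\dots,r,\ \ x\in\{0,1\}^p\},$$

where the $f_k$ are affine functions of $x$ and of some continuous variables, one of which is $z$. Bounds on the variables are included among the constraints, and an equation counts as two inequalities.

### 2.1 Definitions and Main Results

Let $\mathcal R$ be the ring of real polynomials in all the variables, modulo the relations $x_j^2=x_j$. A *term* is a product of continuous variables, 0-1 variables and complements $1-x_j$, with repetitions allowed. Terms are the variables of the lifted space.

A *statement* is a Boolean combination of inequalities $f\ge0$ with $f\in\mathcal R$. We write $f>0$ for the negation of $-f\ge0$. A *derivation* of a statement is a finite sequence ending in that statement and built by the following rules.

1. *Write a constraint $f_k\ge0$.*

2. *Write any statement that involves no continuous variable and holds at every point of $\{0,1\}^p$.*

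3. *For any $f\in\mathcal R$, write $(f\ge0)\vee(-f\ge0)$.*

4. *For any $f,g\in\mathcal R$, write one of the implications*
$$f,g\ge0\Rightarrow f+g\ge0,\qquad f,g\ge0\Rightarrow fg\ge0,\qquad f,g>0\Rightarrow fg>0.$$

5. *Write any propositional consequence of earlier statements, treating the inequalities as propositional variables.*

A *refutation* is a derivation of $c\ge0$ for a negative constant $c$.

The *size* of a derivation is the least $S$ such that it contains at most $S$ distinct inequalities, and their left-hand sides lie in the span of one set of at most $S$ terms. There is no charge for the coefficients or for the number of statements. The *exponent* of a derivation is the highest power to which a single continuous variable occurs in it.

**Theorem 2.1** *For every integer $d\ge5$ there is an explicit mixed 0-1 program $MIP_d$, with $\Theta(d^{14})$ variables and constraints, coefficients in $\{0,\pm1,\pm2\}$ and optimal value $0$, such that every derivation of $z\le0$ has size greater than $(4/3)^d$.*

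*More precisely, if $z\le\beta$ has a derivation of size at most $(4/3)^d$ and exponent at most $D$, where $D\ge1$, then*

$$\beta\ \ge\ 2^{-Cd^{12}D(d+\log D)}$$

*for an absolute constant $C$.*

**Theorem 2.2** *For every $d\ge5$ there is an explicit infeasible mixed 0-1 system, with $\Theta(d^{14})$ variables and constraints and coefficients in $\{0,\pm1,\pm2\}$, such that every refutation of exponent at most $d$ has size greater than $(4/3)^d$.*

Neither theorem limits the number of distinct variables in a product. If the total degree is $o(d/\log d)$, then only $2^{o(d)}$ terms are needed, so for large $d$ the bounds apply to the number of inequalities alone.

### 2.2 Lift-and-Project Constructions

Suppose that some inequalities in the span of $T$ terms have been derived, and that they imply $g\ge0$ by linear programming when the terms are regarded as variables. By the theorems of Farkas and Carathéodory, either $g$ or $-1$ is a nonnegative combination of the constant $1$ and at most $T+1$ of their left-hand sides. Rule 2 supplies the multipliers, and Rule 4 supplies the multiples and the partial sums. Thus a linear programming inference costs $O(T)$ inequalities.

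Multiplication by $x_j$, by $1-x_j$, or by a product of such factors uses Rules 2 and 4. This accounts for the cuts of [BCC93], the linear cuts of [LS91] and every level of [SA90], whether or not the result is projected.

Rules 3 and 4 give $g^2\ge0$ for every $g$. Hence the semidefinite cuts of [LS91] and the sum of squares identities of Lasserre [L01] are covered too. So are the rules of the higher degree Lovász-Schrijver systems of [GHP02], including squares and products of two derived inequalities. In each case the size is polynomial in the number of terms needed to write out the proof.

### 2.3 Disjunctive Cuts and Branching

Every valid disjunction on the 0-1 variables, or on their products, is an instance of Rule 2. A disjunctive cut [B79] follows by one linear programming inference for each part of the disjunction, and then Rule 5. This includes split cuts, Gomory's mixed integer cuts and the strengthened cuts of [BCC93], in the original space or in a lifted one.

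Rule 3 permits branching on continuous variables and on polynomials. Rule 5 combines the leaves of a search tree, and it allows anything learned at one node to be used at others. The theorems therefore apply to any combination of these operations.

## 3 A Family of Hard Programs

### 3.1 The Base Program

Fix $d\ge5$ and put

$$m=16d^2,\qquad b=\lceil\log_2(128dm^2)\rceil,\qquad L=2^b,\qquad q=64d^6b^2+1 .$$

Let $E$ be the edge set of the complete graph on the nodes $1,\dots,m$, and let $A=\{0,1\}^b$. Each node $i$ owns $b$ blocks of $q$ 0-1 variables $x_{ic1},\dots,x_{icq}$, $c=1,\dots,b$. The *label* $\ell_i(x)\in A$ is the vector of parities of these blocks.

For each block there are continuous variables $u^\sigma_{ict}$, with $\sigma\in\{0,1\}$ and $t=0,\dots,q$. For each edge $ij$, $i<j$, there is a *table* of continuous variables $y_{ij}(a,a')$, with $a,a'\in A$.

The base program $B_d$ maximizes $z$ subject to $0\le x\le1$, $0\le u\le2$, $-1\le y\le1$, and

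$$u^0_{ic0}=0,\qquad u^\sigma_{ict}\le2u^\sigma_{ic,t-1}+2x_{ict},\qquad u^\sigma_{ict}\le2u^{1-\sigma}_{ic,t-1}+2(1-x_{ict}), \tag{1}$$

$$y_{ij}(a,a')\le\sum_{c=1}^b\left(u^{a_c}_{icq}+u^{a'_c}_{jcq}\right), \tag{2}$$

$$\sum_{i<j}y_{ij}(\omega_i,\omega_j)=z. \tag{3}$$

Constraints (1) and (2) are imposed for all values of the indices, with $t\ge1$. Equation (3) is imposed for every $\omega\in A^m$ with at most two nonzero components. There are $\Theta(m^2L^2)=\Theta(d^{14})$ variables and constraints.

**Lemma 3.1** *The optimal value of $B_d$ is $0$.*

**Proof.** Any $x$ is feasible together with $u=0$, $y=0$, $z=0$.

Conversely, take a feasible solution. We first show that (3) holds for all $\omega\in A^m$. Let $\Phi(\omega)$ be the difference between its two sides, and suppose that $\omega$ has support $I$ with $|I|\ge3$. For $I'\subseteq I$, let $\omega^{I'}$ agree with $\omega$ on $I'$ and vanish elsewhere. Each summand of $\Phi$ ignores some component in $I$, so

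$$\sum_{I'\subseteq I}(-1)^{|I'|}\,\Phi(\omega^{I'})=0.$$

Hence $\Phi(\omega)=0$ by induction on $|I|$.

By induction on $t$, (1) forces $u^\sigma_{ict}=0$ when $\sigma$ is the parity of $x_{ic1}+\dots+x_{ict}$. Then (2) gives $y_{ij}(\ell_i,\ell_j)\le0$ for every edge, and (3) at $\omega=\ell(x)$ gives $z\le0$. ∎

### 3.2 Removing Long Products

To obtain $MIP_d$, replace each variable $w$ of $B_d$ other than $z$ by $w'-w''+w'''$ in all constraints, including its bounds. Give each of the three copies the same type and the same bounds as $w$. If $w$ is a 0-1 variable, then $w'-w''+w'''$ is an integer between $0$ and $1$. So the optimal value is still $0$.

The *width* of a term is the number of distinct variables in it. Let $B_d(\zeta)$ be the constraint system of $B_d$ with the number $\zeta$ in place of $z$. It is infeasible for every $\zeta>0$.

**Theorem 3.2** *For $d\ge5$ and $D\ge1$ there is an explicit number $\zeta_0\ge2^{-Cd^{12}D(d+\log D)}$ with the following property. If $0<\zeta\le\zeta_0$ and $S\le(4/3)^d$, then $B_d(\zeta)$ has no refutation of exponent at most $D$ that has at most $S$ distinct inequalities, all in the span of at most $S$ terms of width at most $d$.*

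Theorem 3.2 is proved in Section 4. We first deduce the main results from it.

**Proof of Theorem 2.1.** Suppose that $z\le\beta$, with $\beta<\zeta_0$, has a derivation of size $S\le(4/3)^d$ and exponent at most $D$. Substitute $\zeta_0$ for $z$. Independently for each other variable $w$ of $B_d$, substitute for $(w',w'',w''')$ a uniformly chosen one of

$$(w,0,0),\qquad(w,1,1),\qquad(0,0,w),\qquad(1,1,w).$$

This is a ring homomorphism that sends $w'-w''+w'''$ to $w$. It sends each constraint to a constraint of $B_d(\zeta_0)$ or to a true numerical inequality. It also preserves Rules 2–5 and does not increase the exponent. The result is therefore a refutation of $B_d(\zeta_0)$, ending in $\beta-\zeta_0\ge0$.

Each term becomes a multiple of a term. Each factor other than $z$ becomes zero with probability at least $1/4$. So a term containing copies of more than $d$ variables survives with probability at most $(3/4)^{d+1}<1/S$. Some substitution thus annihilates all such terms, contrary to Theorem 3.2.

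Hence $\beta\ge\zeta_0>0$. The first assertion follows because every derivation has a finite exponent. ∎

**Proof of Theorem 2.2.** Take $D=d$ and $k=\lceil\log_2(1/\zeta_0)\rceil=O(d^{14})$. Add to $MIP_d$ the continuous variables $z_1,\dots,z_k$ and the equations

$$z_1=2z,\qquad z_j=2z_{j-1}\ \ (2\le j\le k),\qquad z_k=1.$$

The resulting system is infeasible. Substitute $2^{-k}$ for $z$ and $2^{j-k}$ for $z_j$, and argue as above. ∎

## 4 The Lower Bound

### 4.1 Two Lemmas on Polynomials

Suppose that a family of polynomials is indexed by vectors of parities. The first lemma says that, if the degrees are low, the member indexed by the true parities is seldom much larger than a typical member.

**Lemma 4.1** *Let $q$ be odd with $q\ge(2k\delta)^2$. For $v\in\{0,1\}^{kq}$, let $\pi(v)\in\{0,1\}^k$ be the vector of parities of its $k$ blocks of length $q$. Let $F_\omega$, $\omega\in\{0,1\}^k$, be real polynomials of degree at most $\delta$, and let $\rho>0$. Then*

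$$F_{\pi(v)}(v)^2>\rho\,2^{-k}\sum_\omega F_\omega(v)^2 \tag{4}$$

*holds for at most a fraction $3/\rho$ of the points $v$.*

**Proof.** For a set $I$ of coordinates, write $\chi_I(v)=(-1)^{\sum_{j\in I}v_j}$. Let $\mathcal I$ consist of the sets that meet every block in fewer than $q/2$ elements. Then $|\mathcal I|=2^{(q-1)k}=|\pi^{-1}(\omega)|$ for every $\omega$.

If $I\ne I'$ belong to $\mathcal I$, their symmetric difference meets some block in a nonempty proper subset. Flip one coordinate of that block inside the subset and one outside it. This preserves $\pi$ and changes the sign of $\chi_I\chi_{I'}$. Hence the functions $\chi_I$, $I\in\mathcal I$, are orthogonal on each set $\pi^{-1}(\omega)$. It follows that

$$\Lambda(v,v'):=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\chi_I(v)\chi_I(v')$$

satisfies $\Lambda(v,v)=1$ and $\sum_{v'\in\pi^{-1}(\omega)}\Lambda(v,v')^2=1$ for all $v$ and $\omega$.

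Let $Z$ be the set of points satisfying (4), and assume it is nonempty. Define a $Z\times Z$ matrix by

$$T(v,v')=\Lambda(v,v')\,\frac{F_{\pi(v')}(v)}{F_{\pi(v)}(v)} .$$

Its diagonal entries are $1$, and by (4) each row has squared length less than $2^k/\rho$. The trace of a matrix is at most the sum of its singular values, so the Cauchy-Schwarz inequality gives the standard estimate (cf. [A09])

$$\operatorname{rank}T\ \ge\ \frac{(\operatorname{tr}T)^2}{\sum_{v,v'}T(v,v')^2}\ \ge\ \frac{\rho|Z|}{2^k}.$$

Now multiply row $v$ by the nonzero number $F_{\pi(v)}(v)$. Each column becomes a combination of functions $\chi_I$ for which $I$ meets every block in fewer than $q/2+\delta$ elements. Since $\binom qj\le2^q/\sqrt q$,

$$\operatorname{rank}T\ \le\ \left(2^{q-1}+\frac{\delta2^q}{\sqrt q}\right)^k\le\ 2^{(q-1)k}\left(1+\frac1k\right)^k\le\ 3\cdot2^{(q-1)k}.$$

The two estimates give $|Z|\le3\cdot2^{qk}/\rho$. ∎

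**Lemma 4.2** *Let $g$ be a real polynomial of degree at most $\Delta$ in at most $N$ variables, and let $H$ be the largest absolute value of its coefficients. Let the variables be independent, each uniform on $[0,1]$ or on $[1,2]$. For $0<\epsilon\le1$, we have $|g|\ge(\epsilon/8)^{\Delta N}H$ with probability at least $1-2\Delta N\epsilon$.*

**Proof.** For one variable, write $g(t)=c\prod_j(t-r_j)$ with complex $r_j$. Expanding the product gives $H\le2^\Delta|c|\prod_j\max(1,|r_j|)$. With probability at least $1-2\Delta\epsilon$, we have $|t-r_j|\ge\epsilon$ for all $j$. Considering $|r_j|\le4$ and $|r_j|>4$ separately, we then get $|t-r_j|\ge(\epsilon/4)\max(1,|r_j|)$. Thus $|g(t)|\ge(\epsilon/8)^\Delta H$.

In general, substitute the variables one at a time. Regard $g$ as a polynomial in the other variables whose coefficients are polynomials in the current one. Apply the one-variable case to the coefficient polynomial that contains a largest coefficient of $g$. Each step loses at most a factor $(\epsilon/8)^\Delta$, except with probability $2\Delta\epsilon$. ∎

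### 4.2 Points that Violate One Constraint

Let $\Gamma$ be the set of quadruples $\gamma=(i,a,e,e')$, where $i$ is a node, $a\in A$, and $e,e'$ are distinct edges at $i$. Define a vector $G^\gamma$ in the space of the $y$ variables as follows. It equals $1$ on the entries of table $e$ whose argument at node $i$ is $a$. It equals $-1$ on the corresponding entries of table $e'$, and $0$ elsewhere.

Adding $G^\gamma$ to $y$ does not change the left-hand side of (3). These are the equivalent transformations used for max-sum problems [W07]. If $\mathbf 1_e$ equals $1$ on table $e$ and $0$ elsewhere, then

$$\sum_{a\in A}G^{(i,a,e',e)}=\mathbf 1_{e'}-\mathbf 1_e . \tag{5}$$

Let $N$ be $|\Gamma|$ plus the number of $u$ variables, so that $N=O(d^{11})$. Put

$$\Delta=2dD,\qquad W=(2N+2)^\Delta,\qquad\epsilon=\frac{8^{-d}}{2\Delta Nm^2},$$

$$\theta=\frac{(\epsilon/8)^{\Delta N}}{W},\qquad\eta=\frac{2^{-d}\theta^2}{20},\qquad\zeta_0=\frac{\eta\theta}{48m\Delta W}.$$

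Then $\log(1/\zeta_0)=O(d^{12}D(d+\log D))$. There are at most $W/2^\Delta$ monomials of degree at most $\Delta$ in $N$ variables, and each use of Lemma 4.2 fails with probability at most $8^{-d}/m^2$.

Fix $0<\zeta\le\zeta_0$ and let $\tau=4m\zeta$. Then

$$2\Delta\tau W\le\eta\theta/6 . \tag{6}$$

Make the following random choices.

1. *Choose the vector $v$ of 0-1 variables uniformly, and let $\ell_i=\ell_i(v)$.*

2. *For $\gamma=(i,a,e,e')$, set $\xi_\gamma=0$ if $a=\ell_i$. Otherwise choose $\xi_\gamma$ uniformly in $[0,1]$.*

3. *Set $u^\sigma_{ict}=0$ if $\sigma$ is the parity of $v_{ic1}+\dots+v_{ict}$. Otherwise choose it uniformly in $[1,2]$.*

Given $v$, all choices in Steps 2 and 3 are independent. For each edge $e$, let

$$y^e=\frac1{4m}\Big(\sum_{\gamma\in\Gamma}\xi_\gamma G^\gamma+\tau\mathbf 1_e\Big). \tag{7}$$

**Lemma 4.3** *Each constraint of $B_d(\zeta)$ is satisfied by $(v,u,y^e)$ for all edges $e$, with at most one exception.*

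**Proof.** Consider an inequality in (1) whose left-hand side is nonzero. On its right, either the term in $x$ equals $2$ or the $u$ variable is at least $1$. So (1) holds. Each entry of $y^e$ involves at most $4(m-2)$ of the $\xi_\gamma$, so it lies in $[-1,1]$. The left-hand side of (3) equals $\tau/(4m)=\zeta$.

If $(a,a')\ne(\ell_i,\ell_j)$, the right-hand side of (2) is at least $1$. If $(a,a')=(\ell_i,\ell_j)$, all the $\xi_\gamma$ on the left vanish, so (2) holds unless $e=ij$. ∎

### 4.3 Stability of the Median

For $f\in\mathcal R$ involving only $x$ and $y$, put $f_e=f(v,y^e)$. Let $\nu(f)$ be the median of the numbers $f_e$, $e\in E$. As $|E|$ is even, we take the mean of the two middle values. Call $f$ *stable* if

$$|f_e-\nu(f)|\le\eta\,|\nu(f)|$$

for more than three quarters of the edges. The zero polynomial is always stable.

**Lemma 4.4** *Let $f$ be a linear combination of terms in $x$ and $y$ of width at most $2d$, and let its degree in $y$ be at most $\Delta$. Then $f$ is stable with probability at least $1-4\cdot8^{-d}$.*

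**Proof.** Regard all the $\xi_\gamma$ in (7) as indeterminates and expand

$$f(x,y^e)=\sum_\alpha c_{e,\alpha}(x)\,\xi^\alpha . \tag{8}$$

Each $c_{e,\alpha}$ has degree at most $2d$. Say that $\alpha$ *touches* the pair $(i,a)$, and the node $i$, if $\xi^\alpha$ contains a variable whose index begins with $(i,a)$. The entry $y^e_{ij}(a,a')$ involves only the pairs $(i,a)$ and $(j,a')$. Hence every $\alpha$ occurring in (8) touches at most $4d$ pairs.

Given $v$, say that $\alpha$ is *killed at $i$* if it touches $(i,\ell_i)$. Define $R_e\ge0$ by

$$R_e^2=\sum_{\alpha\text{ killed at no node}}c_{e,\alpha}(v)^2 .$$

Call node $i$ *sensitive* if there are an edge $e$ at $i$ and an $\alpha$, killed at $i$ and at no other node, such that $|c_{e,\alpha}(v)|>R_e$.

**Claim.** *The probability that at least $m/2$ nodes are sensitive is at most $3\cdot8^{-d}$.*

**Proof of the Claim.** Suppose that at least $m/2=8d^2$ nodes are sensitive, and choose a witness $(e_i,\alpha_i)$ for each. Join two sensitive nodes $i,j$ if $\alpha_i$ touches $j$ or $\alpha_j$ touches $i$. This graph has average degree at most $8d-2$. By Turán's theorem it has an independent set $J$ of size $d$.

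There are at most $m^{2d}$ choices for $J$ and the edges $e_i$, $i\in J$. Fix one choice, and fix the 0-1 variables of all nodes outside $J$. We bound the probability, over the remaining 0-1 variables, that this choice has witnesses as above.

For $i\in J$, let $\mathcal C_i$ be the set of those $\alpha$ that touch no node of $J\setminus\{i\}$ and are killed at no node outside $J$. This set does not depend on the remaining variables, and it must contain $\alpha_i$. Define the polynomials

$$Q_i=\sum_{\alpha\in\mathcal C_i}c_{e_i,\alpha}^2,\qquad\qquad P_{i,a}=\sum_{\alpha\in\mathcal C_i\text{ touching }(i,a)}c_{e_i,\alpha}^2 .$$

At every point, $0\le P_{i,a}\le Q_i$ and $\sum_aP_{i,a}\le4d\,Q_i$. Therefore

$$\frac1L\sum_{a\in A}P_{i,a}^2\le\frac{4d}{L}\,Q_i^2 . \tag{9}$$

A member of $\mathcal C_i$ that does not touch $(i,\ell_i)$ is killed at no node. So, at a point $v$ where the witnesses exist,

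$$Q_i-P_{i,\ell_i}\le R_{e_i}^2<c_{e_i,\alpha_i}^2\le P_{i,\ell_i},$$

and thus $P_{i,\ell_i}>Q_i/2$.

For $\omega\in A^J$, put $F_\omega=\prod_{i\in J}P_{i,\omega_i}$. This polynomial has degree at most $4d^2$. Writing $\ell_J=(\ell_i)_{i\in J}$, we obtain from (9) that

$$F_{\ell_J}(v)^2\ >\ 4^{-d}\prod_{i\in J}Q_i(v)^2\ \ge\ \Big(\frac L{16d}\Big)^d\,L^{-d}\sum_\omega F_\omega(v)^2 .$$

Our choice of $q$ allows us to apply Lemma 4.1 with $k=db$ and $\delta=4d^2$. So this event has probability at most $3(16d/L)^d$. Summing over the choices gives at most $3(16dm^2/L)^d\le3\cdot8^{-d}$. This proves the Claim.

For fixed $v$, apply Lemma 4.2 to each $f_e$, as a polynomial in those $\xi_\gamma$ that were not set to zero. Its largest coefficient is at least $R_e/W$ in absolute value. Hence, except with probability $8^{-d}$,

$$|f_e|\ge\theta R_e\qquad\text{for all }e\in E. \tag{10}$$

Assume that (10) holds and that fewer than $m/2$ nodes are sensitive. We show that $f$ is stable.

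Let $e,e'$ be distinct edges at a node $i$ that is not sensitive. By (5), $f_{e'}$ is obtained from the expansion (8) of $f_e$ by adding $\tau$ to each of the variables $\xi_{(i,a,e',e)}$, $a\in A$. A monomial killed at a node other than $i$ vanishes both before and after this shift. Every other monomial has a coefficient of absolute value at most $R_e$, and it changes by at most $(1+\tau)^\Delta-1\le2\Delta\tau$. By (6) and (10),

$$|f_{e'}-f_e|\le2\Delta\tau WR_e\le\frac\eta6\,|f_e| . \tag{11}$$

Let $E'$ consist of the edges having an end that is not sensitive. It contains more than three quarters of $E$. Take $e,e'\in E'$, with such ends $i$ and $j$ respectively. If $i=j$ then (11) applies directly. Otherwise apply it twice, passing through the edge $ij$. In both cases $|f_{e'}-f_e|\le(\eta/2)|f_e|$.

The median lies between the least and the greatest value on $E'$. Hence, for every $e\in E'$,

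$$|\nu(f)-f_e|\le(\eta/2)|f_e|\le\eta\,|\nu(f)| .\qquad∎$$

**Lemma 4.5** *(a) If $f$, $g$ and $f+g$ are stable, then*

$$|\nu(f+g)-\nu(f)-\nu(g)|\le3\eta\,(|\nu(f)|+|\nu(g)|).$$

*(b) Let $10s\eta\le1$. Suppose that $f_j$, $g_j$ and $f_jg_j$, for $j=1,\dots,s$, and all partial sums of $\sum_jf_jg_j$ are stable. Then*

$$\Big|\nu\Big(\sum_jf_jg_j\Big)-\sum_j\nu(f_j)\nu(g_j)\Big|\le10s\eta\sum_j|\nu(f_j)\nu(g_j)| .$$

**Proof.** For any three stable polynomials, some edge satisfies the stability inequality for all three. Evaluation at that edge respects sums and products exactly. Since $\eta\le1/10$, the relative error in (a) is at most $\eta+\eta(1+\eta)/(1-\eta)\le3\eta$. In the same way,

$$|\nu(f_jg_j)-\nu(f_j)\nu(g_j)|\le\Big(2\eta+\eta^2+\frac{\eta(1+\eta)^2}{1-\eta}\Big)|\nu(f_j)\nu(g_j)|\le4\eta\,|\nu(f_j)\nu(g_j)| .$$

Let $V=\sum_j|\nu(f_j)\nu(g_j)|$. We show by induction that the error after $j$ summands is at most $10j\eta V$. When summand $j$ is added, the medians of that summand and of the preceding partial sum have total absolute value at most

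$$V+10(j-1)\eta V+4\eta V\le2V.$$

By (a), the error therefore grows by at most $6\eta V+4\eta V$. ∎

### 4.4 Proof of Theorem 3.2

Suppose that a refutation as in the theorem exists. Let $\mathcal F$ consist of its left-hand sides and their negatives, so that $|\mathcal F|\le2S$. Expand each polynomial in the monomials of $u$:

$$h=\sum_\mu u^\mu\,h_\mu(x,y).$$

For $h\in\mathcal F$, at most $S$ of the components $h_\mu$ are nonzero, and each is a combination of terms of width at most $d$. The degree of $h$ in the continuous variables is at most $dD$.

Using the random values of $u$, define

$$h^*=\sum_\mu u^\mu\,\nu(h_\mu),\qquad\qquad\bar h=\sum_\mu u^\mu\,|\nu(h_\mu)| .$$

We show that, with positive probability, $h\mapsto h^*$ nearly preserves sums and products on $\mathcal F$.

List the nonzero components of all members of $\mathcal F$. For every pair $g,h\in\mathcal F$, also list the products $g_\mu h_{\mu'}$ of their nonzero components and, for each $\kappa$, the partial sums of

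$$(gh)_\kappa=\sum_{\mu+\mu'=\kappa}g_\mu h_{\mu'}$$

in a fixed order. Each such sum has at most $S$ summands. The list has at most $2S^2+8S^4\le10S^4$ members, and Lemma 4.4 applies to each of them.

Next fix $v$ and $\xi$, which determine $\nu$. Apply Lemma 4.2 to $h^*$, as a polynomial in those $u$ variables that were not set to zero. The number $\bar h$ is at most $W$ times the largest absolute value of a coefficient of this polynomial. So, except with probability $8^{-d}$,

$$|h^*|\ge\theta\,\bar h . \tag{12}$$

The probability that a listed polynomial is unstable, or that (12) fails for some $h\in\mathcal F$, is at most

$$(40S^4+2S)\,8^{-d}\le42\,(32/81)^d<1,$$

because $d\ge5$. Fix an outcome in which neither happens.

Apply Lemma 4.5 to each component, multiply by the corresponding monomial in $u$, which is nonnegative, and add. Using (12) and $10S\eta\le\theta^2/2$, we obtain

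$$|(g+h)^*-g^*-h^*|\le3\eta(\bar g+\bar h)\le\tfrac12(|g^*|+|h^*|)\qquad\text{if }g,h,g+h\in\mathcal F, \tag{13}$$

$$|(gh)^*-g^*h^*|\le10S\eta\,\bar g\,\bar h\le\tfrac12|g^*h^*|\qquad\text{if }g,h\in\mathcal F. \tag{14}$$

Declare the inequality $h\ge0$ *true* if $h^*\ge0$. We check that every statement of the refutation is then true.

*Rule 1.* If $h$ is affine, its components other than $h_0$ are constants. So $h^*$ is the median of the numbers $h(v,u,y^e)$. For a constraint, this is nonnegative by Lemma 4.3.

*Rule 2.* If $h$ involves no continuous variable, then $h^*=h(v)$.

*Rule 3.* We have $(-h)^*=-h^*$. In particular, $h>0$ is true exactly when $h^*>0$.

*Rule 4.* By (13), $g^*,h^*\ge0$ implies $(g+h)^*\ge0$. By (14), $(gh)^*$ has the sign of $g^*h^*$.*Rule 5.* Propositional consequence preserves truth under any assignment.

The last statement is $c\ge0$ for a negative constant $c$. Since $c^*=c$, it is false. This contradiction proves the theorem. ∎

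## 5 Concluding Remarks

The size has to count terms as well as inequalities. For each $v\in\{0,1\}^p$, linear programming duality gives nonnegative multipliers that prove $z\le0$ for $MIP_d$ when $x=v$. As functions of $v$, these multipliers belong to $\mathcal R$, and Rule 2 says that they are nonnegative. Hence $O(d^{14})$ inequalities suffice if terms are free. Our theorems concern lifting by products of variables, and they do not apply to new variables defined by arbitrary formulas.

Two questions remain open. The first is whether Theorem 2.2 holds for some system with no bound on the exponent. The second concerns pure 0-1 programs. There Rule 2 makes every proof trivial, so a lower bound for the higher degree systems of [GHP02] would need a different argument.
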